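\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amsfonts,algorithm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\1}{\mathbf 1}
\newcommand{\R}{\mathbb R}

\title{A Note on a Two-Vector Proof of Cluster Recovery\\ in Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that a stochastic matrix $T(x) = T_0 + xE$ is close to a direct sum $T_0$ of $k$ irreducible stochastic matrices. Cole~\cite{cole} showed that a projection onto $k$ singular vectors of $I - T(x)$ reveals all blocks of $T_0$ when $x = O\big(\frac{\sigma}{\|E\|\sqrt{n_1}}\big)$, and, for blocks of equal size, most of one block when $x = O\big(\frac{\sigma}{\|E\|}\big)$. Here $\sigma$ is the least nonzero singular value of $I - T_0$ and $n_1$ is the largest block size. We prove these results, with better bounds, by comparing the action of $I - T(x)$ on two unit vectors. The only tool is the singular value decomposition. We also show that the factor $\sqrt{n_1}$ is necessary.
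\end{abstract}

\section{Introduction}

This note concerns a basic question about Markov chains: if the states fall into groups (``clusters'') which the chain rarely leaves, can the groups be read off from the transition matrix? The question arises, for instance, in the study of metastable molecular conformations~\cite{DHFS}. It has been approached through eigenvectors~\cite{DHFS} and singular vectors~\cite{FMSV} of the transition matrix $T$, and through singular vectors of the Laplacian $I - T$~\cite{CK}. Cole~\cite{cole} obtained recovery guarantees by comparing the columns of the projection onto a singular subspace of the Laplacian.

The substance of these guarantees is a bound on how far the projection moves under a perturbation. In~\cite{cole} it comes from a contour integral, a symmetrization of order $2n$, and Weyl's inequalities. One may instead combine Weyl's inequalities with the $\sin\Theta$ theorems of Davis and Kahan~\cite{DK} or Wedin~\cite{wedin}. The shortest route we know of is the spectral norm case of Luo, Han and Zhang~\cite[Theorems~2 and~5]{LHZ}; see also~\cite{YWS}. That route has three ingredients:
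\begin{enumerate}
\item[(a)] the theory of principal angles, to express the distance between the two projections;
\item[(b)] the Eckart--Young--Mirsky theorem, to bound the perturbed singular values;
\item[(c)] a residual estimate, in which the unperturbed matrix is applied to the perturbed subspace.
\end{enumerate}
Our Lemma~\ref{lemma:proj} is their inequality, and we claim only the simpler proof. The observation is that (b) is unnecessary. The distance between the projections is attained by one pair of unit vectors, $z$ in the unperturbed subspace and $v$ in the perturbed one, and by Pythagoras' theorem the perturbed matrix stretches $v$ no more than it stretches $z$. No singular value of one matrix has to be compared with a singular value of the other, so neither Weyl's inequalities nor a minimax principle takes the place of (b). The little that we need from (a) is proved on the spot.

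With this lemma we obtain the two guarantees of~\cite{cole}, for the same algorithms:
\begin{itemize}
\item \textbf{Exact recovery} (Section~\ref{sec:exact}). Every cluster is found when $x\|E\| < \frac{\sigma}{4\sqrt{n_1}}$.
\item \textbf{Approximate recovery} (Section~\ref{sec:approx}). If the clusters have equal size and $x\|E\| \leq \frac{\sigma}{34}$, then one of them is found with relative error $O\big((x\|E\|/\sigma)^2\big)$. The error bound in~\cite{cole} is linear in $x\|E\|/\sigma$, and its proof refers to~\cite{cole2019}.
\end{itemize}
The proof of the two theorems of~\cite{cole} is complete by the end of Section~\ref{sec:exact}. In Section~\ref{sec:nok} we show that, if one is willing to change the algorithm, exact recovery follows in three lines from (c) alone.

\subsection{Notation}

Our notation mostly agrees with~\cite{cole}:
\begin{itemize}
\item $T_0 := T_1 \oplus \ldots \oplus T_k \in \R^{n \times n}$ -- a direct sum of irreducible stochastic matrices, with $2 \leq k < n$. Their index sets $S_1, \ldots, S_k$ are the \emph{clusters}.
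\item $S(j)$ -- the cluster of state $j$; $n_1 \geq \ldots \geq n_k$ -- the sorted cluster sizes.
\item $T(x) := T_0 + xE$, $x \geq 0$ -- the observed transition matrix.
\item $e_j$ -- the $j$th standard basis vector; $\1_W$ -- the indicator vector of a set $W$; $\1$ -- an all-ones vector.
\item $\|\cdot\|$ -- the Euclidean norm of a vector, or the spectral norm of a matrix.
\item $\sigma_1(A) \geq \ldots \geq \sigma_n(A)$ -- the singular values of $A \in \R^{n \times n}$.
\item $P_k^L(A)$, $P_k^R(A)$ -- the orthogonal projections onto the spans of the last $k$ left and right singular vectors of $A$. In case of ties, any singular value decomposition (SVD) may be used.
\item $P^L(x) := P_k^L(I - T(x))$ and $P^R(x) := P_k^R(I - T(x))$.
\item $\sigma := \sigma_{n - k}(I - T_0)$ and $\eta := 2x\|E\|/\sigma$.
\end{itemize}
The results of~\cite{cole} assume $\eta < 1$ and are expressed in terms of the larger quantity
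\begin{equation}\label{eqn:eps}
\epsilon := \frac{2x\|E\|}{\sigma - 2x\|E\|} = \frac{\eta}{1 - \eta} \geq \eta.
\end{equation}

\section{Distance between the projection matrices}\label{sec:proj}

If $A \in \R^{n \times n}$ has a null space of dimension $k$, then $P := P_k^R(A)$ is the projection onto that null space. Expanding a vector $v$ in the right singular vectors of $A$ gives
\begin{equation}\label{eqn:residual}
\sigma_{n - k}(A)\,\|v - Pv\| \leq \|Av\|.
\end{equation}

\begin{lemma}\label{lemma:proj}
Let $A, B \in \R^{n \times n}$, where the null space of $A$ has dimension $k$ and $0 < k < n$. Let $P := P_k^R(A)$, $Q := P_k^R(B)$ and $\delta := \|A - B\|$. Then
\[\|Q - P\| \leq \frac{2\delta}{\sigma_{n - k}(A)}.\]
\end{lemma}

\begin{proof}
Write $P = ZZ^\top$ and $Q = VV^\top$, where $Z, V \in \R^{n \times k}$ have orthonormal columns $z_i$ and $v_i$. Multiplying $Z$ and $V$ by the orthogonal factors in an SVD of $Z^\top V$, we may assume that $Z^\top V$ is diagonal. The terms of $Q - P = \sum_i (v_iv_i^\top - z_iz_i^\top)$ then act on the mutually orthogonal subspaces $\operatorname{span}\{v_i, z_i\}$, so one of them, say $vv^\top - zz^\top$, has norm $\|Q - P\|$. With $c := z^\top v$ we have $Pv = cz$ and $Qz = cv$. The symmetric matrix $vv^\top - zz^\top$ has rank at most $2$ and trace $0$, and its square has trace $2 - 2c^2$. Hence
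\[\|Q - P\| = \sqrt{1 - c^2} = \|v - Pv\|.\]

Now write $z = cv + y$, so that $Qy = 0$. Then $v$ is a combination of the last $k$ right singular vectors of $B$, and $y$ is a combination of the first $n - k$. Thus $By \perp Bv$ and $\|By\| \geq \|y\|\,\|Bv\|$, which gives
\[\|Bz\|^2 = c^2\|Bv\|^2 + \|By\|^2 \geq (c^2 + \|y\|^2)\|Bv\|^2 = \|Bv\|^2.\]
Using~\eqref{eqn:residual} and $Az = 0$, we conclude that
\[\sigma_{n - k}(A)\,\|Q - P\| \leq \|Av\| \leq \|Bv\| + \delta \leq \|Bz\| + \delta \leq 2\delta. \qedhere\]
\end{proof}

The pairs $(z_i, v_i)$ are Jordan's principal vectors~\cite{jordan}, constructed from an SVD as in~\cite{BG}.

Specializing to Laplacians gives the following. By~\eqref{eqn:eps}, it contains~\cite[Theorem~2.3]{cole}.

\begin{theorem}\label{thm:proj}
For every $x \geq 0$,
\[\|P^L(x) - P^L(0)\|,\ \|P^R(x) - P^R(0)\| \leq \eta.\]
Moreover, $P^R(0) = \bigoplus_{i = 1}^k \frac1{|S_i|}\1\1^\top$ and $P^L(0) = \bigoplus_{i = 1}^k u_iu_i^\top$, where $u_i$ is the left Perron vector of $T_i$ of norm $1$.
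\end{theorem}

\begin{proof}
If $T_iz = z$, then no transition leaves the set of states at which $z$ is largest, so $z$ is constant by irreducibility. Hence the right null space of $I - T_i$ is spanned by $\1$. The left null space is then also one-dimensional, and is spanned by $u_i$. This shows that $I - T_0$ has nullity $k$ and gives both formulas. Apply Lemma~\ref{lemma:proj} to $A = I - T_0$ and $B = I - T(x)$, and then to their transposes.
\end{proof}

From now on we write $P := P^R(0)$ and $Q := P^R(x)$.

\section{Recovering every cluster exactly}\label{sec:exact}

The next statement is~\cite[Theorem~3.1]{cole}, with $2\epsilon$ reduced to $\sqrt2\,\eta$.

\begin{theorem}\label{thm:exact}
For all states $i$ and $j$:
\begin{itemize}
\item $\|Qe_i - Qe_j\| \leq \sqrt2\,\eta$ when $S(i) = S(j)$;
\item $\|Qe_i - Qe_j\| \geq \sqrt{\frac1{|S(i)|} + \frac1{|S(j)|}} - \sqrt2\,\eta$ when $S(i) \neq S(j)$.
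\end{itemize}
\end{theorem}

\begin{proof}
Put $w := e_i - e_j$. Since $Pe_i = \1_{S(i)}/|S(i)|$,
\begin{equation}\label{eqn:ideal}
\|Pw\| = \begin{cases}
0 & \text{if } S(i) = S(j),\\
\sqrt{\frac1{|S(i)|} + \frac1{|S(j)|}} & \text{otherwise.}
\end{cases}
\end{equation}
By Theorem~\ref{thm:proj}, $\|Qw\|$ differs from $\|Pw\|$ by at most $\eta\|w\| \leq \sqrt2\,\eta$.
\end{proof}

\begin{algorithm}[H]
\caption{Exact recovery (Cole~\cite{cole})}\label{alg:exact}
Given a threshold $\tau$, group two states $i, j$ together precisely when $\|Qe_i - Qe_j\| \leq \tau$.
\end{algorithm}

Let $\gamma := \sqrt{\frac1{n_1} + \frac1{n_2}}$. By Theorem~\ref{thm:exact}, Algorithm~\ref{alg:exact} outputs the true clusters whenever
\[\sqrt2\,\eta \leq \tau < \gamma - \sqrt2\,\eta.\]
This covers Cole's choice $\tau = 2\epsilon$ under his hypothesis $\epsilon < \gamma/4$. It also covers $\tau = \gamma/2$ whenever $2\sqrt2\,\eta < \gamma$. As $\gamma \geq \sqrt{2/n_1}$, the last condition holds if
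\begin{equation}\label{eqn:range}
x\|E\| < \frac{\sigma}{4\sqrt{n_1}}.
\end{equation}

It is remarked in~\cite{cole} that $P^L(x)$ could be used here instead. That variant needs a further hypothesis: already at $x = 0$, the columns of $u_iu_i^\top$ are not all equal unless $u_i$ is constant.

\section{Recovering one cluster approximately}\label{sec:approx}

In this section, as in~\cite[Section~4]{cole}, all clusters have size $s = n/k$ and $\eta < 1$. We round the $j$th column of $Q$ to the set $\hat S(j) := \{i : Q_{ij} \geq \frac1{2s}\}$.

\begin{algorithm}[H]
\caption{Approximate recovery (Cole~\cite{cole})}\label{alg:approx}
Discard the sets $\hat S(j)$ with more than $(1 + 8\epsilon^2)s$ elements. Output a remaining set $W$ for which $\|Q\1_W\|$ is largest.
\end{algorithm}

We keep Cole's averaging step, and replace the appeal to~\cite{cole2019} with Pythagoras' theorem.

\begin{theorem}\label{thm:approx}
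Algorithm~\ref{alg:approx} outputs a set $W$ such that, for some cluster $S$,
\[|W \cap S| \geq (1 - 28\epsilon^2)s \qquad\text{and}\qquad |W \triangle S| \leq 64\epsilon^2s.\]
\end{theorem}

\begin{proof}
The matrix $Q - P$ has rank at most $2k$ and norm at most $\epsilon$, so the squared norms of its $ks$ columns sum to at most $2k\epsilon^2$. Hence, for some $j$, the vector $f := sQe_j$ satisfies $\|f - \1_{S(j)}\|^2 \leq 2\epsilon^2s$. Let $U := \hat S(j)$. Since $\1_U$ is a nearest $0/1$ vector to $f$, we also have $\|f - \1_U\|^2 \leq 2\epsilon^2s$, and the triangle inequality gives $|U \triangle S(j)| \leq 8\epsilon^2s$. In particular $U$ is not discarded, so there is an output $W$.

The second claim follows from the first, because $|W \triangle S| = |W| + s - 2|W \cap S|$ and $|W| \leq (1 + 8\epsilon^2)s$. For the first we may assume $28\epsilon^2 < 1$. As $f$ lies in the range of $Q$,
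\[\|Q\1_W\|^2 \geq \|Q\1_U\|^2 \geq |U| - \|\1_U - f\|^2 \geq (1 - 10\epsilon^2)s \geq (1 - 18\epsilon^2)|W|.\]
Thus $W \neq \emptyset$ and $\|\1_W - Q\1_W\|^2 \leq 18\epsilon^2|W|$. It follows that $\|\1_W - P\1_W\|^2 \leq (\sqrt{18} + 1)^2\epsilon^2|W| \leq 28\epsilon^2|W|$, and so
\[(1 - 28\epsilon^2)|W| \leq \|P\1_W\|^2 = \frac1s\sum_{i = 1}^k|W \cap S_i|^2 \leq \frac{|W|}s\max_i|W \cap S_i|. \qedhere\]
\end{proof}

If $x\|E\| \leq \sigma/34$, then $\epsilon \leq 1/16$, and Theorem~\ref{thm:approx} yields the bounds $|W \cap S| \geq (1 - 3\epsilon)s$ and $|W \triangle S| \leq 4\epsilon s$ given in~\cite{cole} for small $\epsilon$.

\section{Exact recovery with other side information}

Algorithm~\ref{alg:exact} takes both $k$ and $\tau$ as input. We describe two alternatives.

\subsection{If only the number of clusters is known}

When $2\sqrt2\,\eta < \gamma$, the search for a threshold in~\cite[Section~5]{cole} can be replaced by the classical single linkage rule~\cite{GR}. Start with the edgeless graph on the states, add the edges $ij$ in increasing order of $\|Qe_i - Qe_j\|$, and stop as soon as there are $k$ components. By Theorem~\ref{thm:exact}, all edges within clusters precede all edges between clusters, so these components are the clusters.

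\subsection{If the size of the perturbation is known}\label{sec:nok}

Given a number $\delta \geq x\|E\|$, we can do without $k$ and $Q$. In place of $\|Qe_i - Qe_j\|$, use the value of the convex program
\[\rho(i, j) := \max\left\{(e_i - e_j)^\top v \;:\; \|v\| \leq 1,\ \|(I - T(x))v\| \leq \delta\right\}.\]
The analogue of Theorem~\ref{thm:exact} then needs no perturbation bound for subspaces, not even Lemma~\ref{lemma:proj}.

\begin{theorem}\label{thm:rho}
If $S(i) = S(j)$, then $\rho(i, j) \leq 2\sqrt2\,\delta/\sigma$. Otherwise $\rho(i, j) \geq \sqrt{\frac1{|S(i)|} + \frac1{|S(j)|}}$.
\end{theorem}

\begin{proof}
Put $w := e_i - e_j$ and recall~\eqref{eqn:ideal}. By~\eqref{eqn:residual}, each feasible $v$ has $\sigma\|v - Pv\| \leq \|(I - T_0)v\| \leq 2\delta$. If $Pw = 0$, this gives $w^\top v = w^\top(v - Pv) \leq 2\sqrt2\,\delta/\sigma$. Otherwise $v := Pw/\|Pw\|$ is a unit null vector of $I - T_0$, hence feasible, and $w^\top v = \|Pw\|$.
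\end{proof}

So if $\delta < \frac{\sigma}{2\sqrt{n_1}}$, two states share a cluster exactly when $\rho(i, j) < \sqrt{2/n_1}$. This is twice the range in~\eqref{eqn:range}.

\section{Concluding remarks}

Cole asks whether the restriction on $x$ for exact recovery is optimal, and whether it can be relaxed when only one cluster is wanted. A standard two-point argument (compare~\cite[Theorem~4]{LHZ}) settles both questions in the worst case, up to a constant factor.

Split $2s$ states into two clusters of size $s \geq 2$, and form a second partition by exchanging one state from each cluster. Let $T_0$ and $T_0'$ be the corresponding chains with all diagonal blocks equal to $\frac1s\1\1^\top$. Both are orthogonal projections of rank $2$, so both have $\sigma = 1$. Let $g$ and $h$ be the unit vectors with entries $\pm1/\sqrt{2s}$ whose signs describe the two partitions. Then $T_0 - T_0' = gg^\top - hh^\top$ and $g^\top h = 1 - 2/s$. As in the proof of Lemma~\ref{lemma:proj},
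\[\|T_0 - T_0'\| = \sqrt{1 - (1 - 2/s)^2} < \frac2{\sqrt s}.\]
The stochastic matrix $\frac12(T_0 + T_0')$ is therefore at distance less than $\sigma/\sqrt{n_1}$ from each of two decoupled chains with no cluster in common. No algorithm can guarantee exact recovery of even one cluster throughout the range $x\|E\| < \sigma/\sqrt{n_1}$. Thus~\eqref{eqn:range} is optimal to within a factor of $4$, and the range in Section~\ref{sec:nok} to within a factor of $2$. We do not know the best constant.

\end{document}
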